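# Counting the Local Optima of Regularized Quantile Regression in High Dimension: A Determinant Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every feasible local optimum of SCAD- or MCP-regularized quantile regression is known to attain the near-oracle estimation rate. This leaves open how far apart the local optima are, how many there are, and whether they are global. We first show that, if the curvature of the population loss exceeds the concavity of the penalty, all feasible local optima lie within $O(s\log p/n)$ of the global one. This is the square of the estimation error, and it requires no condition on signal strength. Our main result counts the local optima. Near a regular stationary point of the population objective, their expected number is asymptotically $\det K/|\det(K-\Gamma)|$, where $K$ and $-\Gamma$ are the Hessians of the population loss and the penalty on the active set. The error bound is explicit and allows the sparsity to grow polynomially with $n$. At a population minimum, the ratio grows exponentially with the number of coefficients at which the penalty is curved. It is also positive at population saddle points, which therefore trap local minimizers of the sample objective. The same law gives the limiting expected number of local minimizers of Powell's censored quantile regression near the true parameter.

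Keywords: Censored quantile regression, High-dimensional data, Local optima, Nonconvex penalty, Quantile regression

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes how covariates act on different parts of a response distribution, and it needs no moments of the errors. With many covariates a penalty is added. The nonconvex SCAD and MCP penalties are often chosen because they do not shrink large coefficients. Algorithms for the resulting problem return local solutions; see Wu et al. (2026) and Liang and Wu (2026) for recent examples. The theory must therefore say how a local solution relates to the global one.

We consider the model
$$Y=X^T\beta^*+\epsilon,\qquad P(\epsilon\le 0\mid X)=\tau,\tag{1}$$
where $0<\tau<1$, the first entry of $X\in\mathbb R^p$ equals one, and $p$ may greatly exceed the sample size $n$. Wang and He (2024) proved that every feasible local solution has error $O(\sqrt{s\log p/n})$ when $\beta^*$ is $s$-sparse, and they gave a parallel bound under soft sparsity. These bounds allow any number of local solutions, and they allow two solutions to differ by as much as the estimation error.

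For smooth losses the picture is simple. The sample objective has one critical point near each nondegenerate population critical point, and the two are of the same type (Mei et al., 2018). Under suitable conditions, the penalized problem has a unique stationary point (Loh and Wainwright, 2017; Loh, 2017). For the quantile loss with strong signals, the oracle estimator is one of the local solutions (Wang et al., 2012), and a well-initialized algorithm finds it (Fan et al., 2014). Tan et al. (2022) obtain related results after smoothing the loss. For weakly convex losses, Davis and Drusvyatskiy (2022) show that sample subdifferentials approach their population counterparts. None of these results counts the local optima of a nonsmooth objective.

This paper shows that the quantile loss behaves differently from smooth losses. Let $N$ be the number of sample local minimizers attached to a population stationary point. We prove that
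$$EN\approx\frac{\det K}{|\det(K-\Gamma)|},\tag{2}$$
where $K$ is the population Hessian of the convex part of the objective and $K-\Gamma$ is that of the whole objective.

The reason for (2) is geometric. The subdifferentials of a convex piecewise linear loss at its vertices tile the space of gradients. A concave penalty translates each tile without changing its volume. On a larger scale, it compresses the whole tiling by the factor $|\det(K-\Gamma)|/\det K$, so the tiles overlap. Each tile that covers the origin gives a local minimizer.

The paper makes four contributions.

- Under a curvature condition, all local solutions agree with the global solution to order $s\log p/n$, under hard or soft sparsity (Theorem 2).
- We prove (2) with a nonasymptotic error bound. The covariates may be discrete, and the errors may be heteroscedastic and heavy-tailed (Theorem 3).
- For bounded sparsity, one coefficient in the curved part of the penalty produces non-global local minimizers with probability bounded away from zero. Population saddle points also produce local minimizers with such probability (Theorem 4).
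- We prove (2) for the censored estimator of Powell (1986), whose local minima are a long-standing computational difficulty (Theorem 5).

Local optima have been counted in other settings. Reeds (1985) treated the Cauchy likelihood, and Auffinger et al. (2013) and Maillard et al. (2020) applied the Kac–Rice formula to smooth random objectives. Franz et al. (2019) studied a piecewise linear landscape by methods of statistical physics. We know of no earlier count for penalized or censored quantile regression. Our ingredients include the classical tiling of a zonotope (Shephard, 1974), the vertex optimality condition of Koenker and Bassett (1978), and the convex difference formulation of Tao and An (1997), which Wang and He (2024) also use.

Section 2 sets up the problem and Section 3 states the main theory. Section 4 treats censoring, and Section 5 lists what remains open. All proofs are in the appendices.

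**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $v_T$ for the subvector indexed by $T$. Vectors indexed by a subset of $\{1,\dots,p\}$ are padded with zeros when needed. Put $\ell=\log(p\vee n)$, with $n\ge3$. Positive constants $c$ and $C$ may change from line to line. In Section 3 they depend only on $\tau$, the penalty parameter $a$, a fixed number $\kappa>0$, and the constants in the conditions, unless stated otherwise.

## 2 Preliminaries

### 2.1 Background

Given independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, the objective is
$$L_n(\beta)=Q_n(\beta)+P_\lambda(\beta),\quad Q_n(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(Y_i-X_i^T\beta),\quad P_\lambda(\beta)=\sum_{j=2}^pp_\lambda(|\beta_j|),$$
where $\rho_\tau(u)=u\{\tau-I(u<0)\}$ and $p_\lambda(0)=0$. We consider two penalties.

- For SCAD (Fan and Li, 2001), $p_\lambda'(t)=\min\{\lambda,\gamma(a\lambda-t)_+\}$, with $a>2$ and $\gamma=1/(a-1)$. Put $\mathcal I=(\lambda,a\lambda)$.
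- For MCP (Zhang, 2010), $p_\lambda'(t)=\gamma(a\lambda-t)_+$, with $a>1$ and $\gamma=1/a$. Put $\mathcal I=(0,a\lambda)$.

In both cases $\gamma<1$, and $p_\lambda''=-\gamma$ on $\mathcal I$. The *knots* are zero and the endpoints of $\mathcal I$. On the other intervals cut out by the knots, $p_\lambda$ is affine.

We treat hard and soft sparsity together. Assume that, for some $s\ge1$ and some set $T_0\ni1$,
$$|T_0|\le s,\qquad \|\beta^*_{T_0^c}\|\le\lambda\sqrt s.\tag{3}$$
This holds if $\beta^*$ has at most $s-1$ nonzero slopes. If $\sum_{j\ge2}|\beta_j^*|\le R$, it holds with $s=1+R/\lambda$. We put $\nu=s\ell/n$ and assume
$$k_0\sqrt{\ell/n}\le\lambda\le c_0/\sqrt s,\tag{4}$$
where $k_0$ is a sufficiently large constant and $c_0$ is a sufficiently small one.

Some restriction on $\beta$ is needed, since interpolating vectors with large coefficients can be local minimizers when $p>n$. We use the feasible region $\mathbb F=\{\beta:\|\beta-\beta^*\|\le1\}$. The proof of Theorem 3 of Wang and He (2024) begins by placing their local solutions in this ball. A *global solution* is a minimizer of $L_n$ over $\mathbb F$.

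### 2.2 Local solutions and their population counterparts

The subgradients of $Q_n$ at $\beta$ are the vectors
$$S_n(\beta)=\frac1n\sum_{i=1}^nX_i(\iota_i-\tau),\qquad I(Y_i<X_i^T\beta)\le\iota_i\le I(Y_i\le X_i^T\beta).$$
Let $\partial P_\lambda(\beta)$ be the set of $\xi$ with $\xi_1=0$ such that, for $j\ge2$, $\xi_j=p'_\lambda(|\beta_j|)\operatorname{sgn}(\beta_j)$ if $\beta_j\ne0$ and $|\xi_j|\le\lambda$ otherwise. We call $\beta$ *stationary* if $S_n(\beta)+\xi=0$ for some such $S_n(\beta)$ and $\xi$. Every local minimizer is stationary.

The population objective is $L(\beta)=E\{Q_n(\beta)-Q_n(\beta^*)\}+P_\lambda(\beta)$. Let $f(\cdot\mid x)$ be the conditional density of $\epsilon$. The population loss has gradient and Hessian
$$S(\beta)=E[X\{I(Y\le X^T\beta)-\tau\}],\qquad J(\beta)=E[f(X^T(\beta-\beta^*)\mid X)XX^T].$$
Stationary points of $L$ are defined with $S$ in place of $S_n$.

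## 3 Main theory

Throughout this section we assume (3), (4) and the following two conditions.

**Condition (C1).** The density satisfies $f(0\mid x)\ge m_0>0$, $f(t\mid x)\le M_0$, and $|f(t\mid x)-f(t'\mid x)|\le M_0|t-t'|$.

**Condition (C2).** For every unit vector $u$, $E(u^TX)^2\ge m_1>0$ and $E\exp\{(u^TX)^2/\sigma^2\}\le2$.

Two further conditions are used only where stated.

**Condition (C3).** The density $f(\cdot\mid x)$ is positive, and the derivative of its logarithm is $M_0$-Lipschitz.

**Condition (C4).** The smallest eigenvalue of $J(\beta^*)$ is at least $\gamma+2\kappa$.

**Remark 1.** Conditions (C1) and (C2) are stronger than those of Wang and He (2024), because we work at a much finer scale. Condition (C3) covers normal, logistic, Cauchy and Student $t$ errors, multiplied by any scale function bounded away from zero and infinity. Condition (C4) makes $L$ strongly convex near $\beta^*$.

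### 3.1 A two-point property of subgradients

Restricted strong convexity compares a subgradient at $\beta$ with one at $\beta^*$. To compare two local solutions, we need a bound in which both points vary.

**Theorem 1.** *For every $b\ge1$ there is a constant $C$, depending also on $b$, with the following property. Fix a nonempty set $T$ and a number $k\ge|T|$, and put $\nu_k=k\ell/n$. With probability at least $1-e^{-bk\ell}$,*
$$\|\{S_n(\beta)-S(\beta)\}_T\|\le C\sqrt{\nu_k},\tag{5}$$
$$\|\{S_n(\beta)-S_n(\beta')-S(\beta)+S(\beta')\}_T\|\le C\big(\sqrt{\nu_k\|\beta-\beta'\|}+\nu_k\big)\tag{6}$$
*for all $\beta,\beta'$ supported on $T$ and within distance $3$ of $\beta^*$, and for all choices of subgradients.*

### 3.2 Distance between local and global solutions

**Theorem 2.** *With probability at least $1-Ce^{-\ell}$, the following statements hold.*

*(i) Every global solution is stationary. Every stationary point $\widehat\beta\in\mathbb F$ has at most $Cs$ nonzero entries and satisfies $\|\widehat\beta-\beta^*\|\le C\lambda\sqrt s$.*

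*(ii) Under (C4), any two stationary points $\widehat\beta,\widetilde\beta\in\mathbb F$ satisfy*
$$\|\widehat\beta-\widetilde\beta\|\le C\,\frac{s\ell}{n},\qquad |L_n(\widehat\beta)-L_n(\widetilde\beta)|\le C\Big(\frac{s\ell}{n}\Big)^2.$$

**Remark 2.** If $s\ell=o(\sqrt n)$, every local solution is within $o_p(n^{-1/2})$ of the global solution. The two then share any root-$n$ limit distribution, whatever the sizes of the coefficients. Under soft sparsity with $R\ge\lambda\asymp\sqrt{\ell/n}$, the distance is $O(R\sqrt{\ell/n})$. This is again the square of the estimation error in Wang and He (2024).

### 3.3 The number of local solutions

Let $\bar\beta\in\mathbb F$ be a stationary point of $L$. Define
$$A=\{1\}\cup\{j:\bar\beta_j\ne0\},\qquad M=\{j\ge2:|\bar\beta_j|\in\mathcal I\},\qquad m=|M|.$$
Let $K=J(\bar\beta)_{AA}$. Let $\Gamma$ be the diagonal matrix indexed by $A$ with entries $\gamma$ on $M$ and zero elsewhere. Put $\delta=k_1(\sqrt{\ell/n}+\nu^{3/4})$, where $k_1$ is a sufficiently large constant. We call $\bar\beta$ *regular* if

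- $|\bar\beta_j|$ is at least $\delta$ away from every knot, for $j\in A\setminus\{1\}$;
- $|S_j(\bar\beta)|\le\lambda-\delta$ for $j\notin A$;
- $K-\Gamma$ is invertible and $\|(K-\Gamma)^{-1}\|\le1/\kappa$.

The matrix $K-\Gamma$ may be indefinite, in which case $\bar\beta$ is a saddle point of $L$.

The *cell* $\mathcal C$ of $\bar\beta$ consists of the vectors supported on $A$ whose slopes have the same signs as those of $\bar\beta$ and have absolute values in the same open intervals cut out by the knots. With $\beta_M$ held fixed, $L_n$ is convex on $\mathcal C$. Local minimizers in $\mathcal C$ that share $\beta_M$ are therefore the usual ties of quantile regression, and we count them once. Define
$$N=\#\{\beta_M:\ \beta\in\mathcal C\cap\mathbb F\text{ is a local minimizer of }L_n\text{ on }\mathbb R^p\},\qquad D=\frac{\det K}{|\det(K-\Gamma)|}.$$
For $\theta\in\mathbb R^M$, let $N^\theta$ be the same count computed from the responses $Y_i+X_{iM}^T\theta$.

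**Theorem 3 (Determinant law).** *Let $\bar\beta$ be regular, with $m\ge1$.*

*(i) With probability at least $1-Ce^{-\ell}$, for every $w\in[k_1\nu,\nu^{3/4}]$, the average $\bar N_w$ of $N^\theta$ over the ball $\|\theta\|\le w$ satisfies*
$$|\log\bar N_w-\log D|\le Cm\sqrt{\nu/w}.$$

*(ii) Assume (C3), and put*
$$\omega_n=\max\Big[\Big\{\frac{(s\ell)^3}{m^2n}\Big\}^{1/6},\ \Big(\frac{s\ell}{n}\Big)^{1/8}\Big].$$
*If $\omega_n\le c_0$, then*
$$\Big|\log EN-\log\frac{\det K}{|\det(K-\Gamma)|}\Big|\le Cm\,\omega_n.\tag{7}$$

**Remark 3.** By (7), $EN/D\to1$ whenever $m\omega_n\to0$. If $K-\Gamma$ is positive definite, then
$$D=1/\det\{I-\gamma(K^{-1})_{MM}\}\ge(1+c)^m,$$
and $\log EN/\log D\to1$ as soon as $\omega_n\to0$. For $m\asymp s$, this last condition is $s\ell^3=o(n)$. Regularity and (4) permit $s$ up to the order $(n/\ell)^{3/5}$, or $(n/\ell)^{1/3}$ when $\lambda\asymp\sqrt{\ell/n}$.

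Under (C4), the count $N$ covers the whole feasible region.

**Corollary 1.** *Under (C4), $L$ has exactly one stationary point $\bar\beta$ in $\mathbb F$. Each of the following statements holds with probability at least $1-Ce^{-\ell}$.*

*(i) If $\bar\beta$ is regular, every stationary point of $L_n$ in $\mathbb F$ lies in $\mathcal C$.*

*(ii) Suppose that $\lambda\ge\delta$ and that every nonzero slope of $\beta^*$ has absolute value at least $(a+1)\lambda$. Then the stationary points of $L_n$ in $\mathbb F$ are exactly the oracle estimators, that is, the minimizers of $Q_n$ over the true model.*

The next result shows that, for bounded sparsity, the excess in $EN$ does not come only from rare samples.

**Theorem 4.** *Assume (C3). Let $\bar\beta$ be regular with $m\ge1$, let $s$ be bounded, and let $\ell^3=o(n)$. Then $EN-D\to0$, and the set of local minimizers in $\mathcal C\cap\mathbb F$ has diameter $O_p(1/n)$. Moreover, there is a constant $c>0$, depending also on the bound on $s$, such that for all large $n$:*

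*(i) $P(N\ge1)\ge c$, even if $\bar\beta$ is a saddle point of $L$;*

*(ii) if $K-\Gamma$ is positive definite, then with probability at least $c$ there are two local minimizers in $\mathcal C\cap\mathbb F$ that have different objective values and lie at least $c/n$ apart.*

Thus Theorem 2(ii) cannot be strengthened to uniqueness. For bounded $s$, its distance bound is sharp up to the factor $\ell$.

**Remark 4 (An example).** Let the non-constant covariates be independent standard normal variables, and let $\epsilon$ be independent of $X$ with density $f$. Stein's identity gives $S_j(\beta)=\bar f\,(\beta_j-\beta_j^*)$ for $j\ge2$, where $\bar f=Ef(X^T(\beta-\beta^*))$.

Take SCAD with $f(0)>\gamma$, $\lambda\sqrt s\to0$ and $\lambda/\delta\to\infty$. Then $\bar\beta$ is regular provided the ratios $|\beta_j^*|/\lambda$ stay away from $1/f(0)$, $1+1/f(0)$ and $a$. The set $M$ consists of the slopes whose ratio lies between the last two numbers, and
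$$D^{1/m}\to\frac{f(0)}{f(0)-\gamma}.$$
For median regression with standard normal errors and the usual $a=3.7$, each such coefficient multiplies $D$ by about $14$.

For standard Cauchy errors, $f(0)<\gamma$. A single slope with ratio between $3.7$ and $1+\pi$ then creates two population minima and one saddle point. The saddle point carries about $6.1$ sample local minimizers on average.

## 4 Censored quantile regression

The law (2) also holds when the concave part comes from the loss. Let $p\ge2$ be fixed, and suppose we observe $Y=\max(0,X^T\beta^*+\epsilon)$ with $P(\epsilon\le0\mid X)=\tau$. The estimator of Powell (1986) minimizes
$$L_n^c(\beta)=\frac1n\sum_{i=1}^n\rho_\tau\{Y_i-(X_i^T\beta)_+\}.$$
Its local minima have motivated special algorithms and alternative estimators (Fitzenberger, 1997; Chernozhukov and Hong, 2002). Define
$$J_c=E\{f(0\mid X)I(X^T\beta^*>0)XX^T\},\qquad V=\lim_{h\downarrow0}\frac{E\{I(|X^T\beta^*|\le h)XX^T\}}{2h}.$$

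**Theorem 5.** *Assume (C1). Suppose that the non-constant covariates have a Lipschitz density with compact support, that some slope of $\beta^*$ is nonzero, and that $P(X^T\beta^*>0)>0$. There is $r>0$ such that the number $N^c$ of strict local minimizers of $L_n^c$ within distance $r$ of $\beta^*$ satisfies*
$$EN^c\to\frac{\det\{J_c+\tau(1-\tau)V\}}{\det J_c}.$$
*All local minimizers in this ball lie within $O_p(\log n/n)$ of one another.*

**Remark 5.** The limit exceeds one whenever $X^T\beta^*$ has positive density at the censoring point. For example, let $X=(1,x)^T$, where $x$ has density $(1-|x|)_+$, let $\beta^*=(0,1)^T$, and let $\epsilon$ be independent of $x$. The limit is $1+6\tau(1-\tau)/f(0)$. It is about $4.8$ for median regression with standard normal errors.

## 5 Discussions

Under the curvature condition, the local optima of regularized quantile regression are statistically interchangeable, but they need not be unique. Their expected number is a ratio of two population determinants, and for a given ratio it does not decrease as the sample grows. Without the curvature condition, checking local minimality of the sample objective does not exclude a population saddle point.

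Three questions are not settled here. First, when $m$ grows, Theorem 3 gives the mean and local averages of $N$ but not its typical value, which may be smaller. Second, the count assumes regularity, although Theorem 2 does not. Third, Wang and He (2024) also propose to study the hinge and rank losses. Lemma A.2 applies to any convex piecewise linear loss that satisfies its hypotheses, but we have not verified them for these two losses.

## Appendix A A counting lemma for convex differences

This appendix is deterministic. Let $G:\mathbb R^k\to\mathbb R$ be the maximum of finitely many affine functions. Let $M$ be a set of $m$ coordinates, write $\Pi d=d_M$, and let $H:\mathbb R^m\to\mathbb R$ be convex. The symbols $G'$ and $H'$ denote arbitrary subgradients. For $t,g\in\mathbb R^m$, put
$$G_t(d)=G(d)-t^Td_M,\qquad F_g(d)=G_g(d)-H(d_M).$$

A point $d$ is stationary for $F_g$ if $G'(d)=\Pi^T\{g+H'(d_M)\}$ for some subgradients. A local minimizer $d$ is *$M$-strict* if $F_g(d')>F_g(d)$ for all nearby $d'$ with $d_M'\ne d_M$.

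The *tile* $\mathcal T(v)$ is the set of $t$ for which $G_t$ has a minimizer and all its minimizers satisfy $d_M=v$. The tiles are disjoint. Only finitely many are nonempty, because the epigraph of $G$ has finitely many faces.

**Lemma A.1.** *Write $v=d_M$.*

*(i) Let $d$ be a local minimizer of $F_g$, and let $t=g+H'(v)$. Then $d$ minimizes $G_t$. If $d$ is $M$-strict, or if $H$ is strictly convex, then $t\in\mathcal T(v)$.*

*(ii) Suppose that $H$ is differentiable at $v$, that $t=g+\nabla H(v)\in\mathcal T(v)$, and that $d$ minimizes $G_t$. Then $d$ is an $M$-strict local minimizer of $F_g$.*

**Proof.** Put $h(d')=H(d'_M)-H(v)-H'(v)^T(d'_M-v)\ge0$. Then
$$G_t(d')-G_t(d)=F_g(d')-F_g(d)+h(d').$$
In (i), the right side is nonnegative near $d$. Under either additional hypothesis it is positive when $d'_M\ne v$. Convexity of $G_t$ gives the claims.

In (ii), the bound of Hoffman (1952) says that $G_t-\min G_t$ is at least a positive multiple of the distance to the set of minimizers. That distance is at least $\|d'_M-v\|$, while $h(d')=o(\|d'_M-v\|)$. $\square$

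We now assume the following, for some $c_1\ge1$, $r_1\in(0,1]$ and $\nu>0$.

**(A1)** $K$ is positive definite and $\Gamma=\Pi^T\Gamma_0\Pi$. The norms of $K$, $K^{-1}$, $\Gamma_0$ and $(K-\Gamma)^{-1}$ are at most $c_1$.

**(A2)** We have $\|G'(0)\|+\|H'(0)\|\le c_1\sqrt\nu$. For $\|d\|,\|d'\|\le r_1$ and $e=\|d-d'\|$,
$$\|G'(d)-G'(d')-K(d-d')\|+\|H'(d_M)-H'(d_M')-\Gamma_0(d-d')_M\|\le c_1\{(\|d\|+\|d'\|)e+\sqrt{\nu e}+\nu\}.$$

**(A3)** $H$ is differentiable at every $v$ with $\|v\|\le r_1$ and $\mathcal T(v)\ne\emptyset$.

**Lemma A.2.** *There are constants $r,c,C$, depending only on $c_1$ and $r_1$, such that the following statements hold when $\nu\le c$.*

*(i) If $\|g\|\le\sqrt\nu$, every stationary point of $F_g$ with $\|d\|\le r$ satisfies $\|d\|\le C\sqrt\nu$. Any two such points are within $C\nu$ of each other. Here $m=0$ is allowed.*

*(ii) Let $m\ge1$. Let $\mathcal N(g)$ be the number of values of $d_M$ among the $M$-strict local minimizers of $F_g$ with $\|d\|\le r$. For every ball $B\subset\{g:\|g\|\le\sqrt\nu\}$ of radius $w\ge C\nu$,*
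$$\Big|\log\Big\{\frac1{\operatorname{vol}B}\int_B\mathcal N(g)\,dg\Big\}-\log\frac{\det K}{|\det(K-\Gamma)|}\Big|\le Cm\sqrt{\nu/w}.$$

**Proof.** For a stationary point, (A2) with $d'=0$ gives $\|(K-\Gamma)d\|\le C(\sqrt\nu+\|d\|^2)$. Hence $\|d\|\le C\sqrt\nu$ if $r$ is small. For two stationary points, (A2) then gives $e\le C(\sqrt{\nu e}+\nu)$, so $e\le C\nu$. This proves (i).

For (ii), let $\mathcal U=\{t:\|t\|\le C_1\sqrt\nu\}$. The constant $C_1$ is chosen large below, and $\nu$ is then taken small. The constants $C$ do not depend on $C_1$.

*Step 1: the convex problems.* For $t\in\mathcal U$ and $\|d\|=r$,
$$\langle G'(d)-\Pi^Tt,d\rangle\ge r^2/c_1-Cr(r^2+C_1\sqrt\nu)>0.\tag{A.1}$$
So $G_t$ has minimizers, and all of them have norm less than $r$. By (A2), their norms are in fact at most $C(\sqrt\nu+\|t\|)$. Choose one, $d(t)$, and put
$$v(t)=d(t)_M,\qquad\Psi(t)=t-H'(v(t)).$$
The $M$-part of any minimizer is a subgradient of the convex function $t\mapsto-\min G_t$. This function is differentiable almost everywhere in $\mathcal U$. Hence the tiles cover $\mathcal U$ up to a null set.

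*Step 2: the count is a volume.* Let $g\in B$. By Lemma A.1, (A3) and Step 1, a value $v$ is counted in $\mathcal N(g)$ exactly when $g+\nabla H(v)\in\mathcal T(v)\cap\mathcal U$. Membership in $\mathcal U$ follows from (i) and (A2) when $C_1$ is large. On each tile, $\Psi$ is a translation. Therefore
$$\int_B\mathcal N(g)\,dg=\sum_v\operatorname{vol}\{t\in\mathcal T(v)\cap\mathcal U:\Psi(t)\in B\}=\operatorname{vol}\{t\in\mathcal U:\Psi(t)\in B\}.\tag{A.2}$$

*Step 3: $\Psi$ is nearly linear at scales above $\nu$.* Let $t,t'\in\mathcal U$ and $e=\|d(t)-d(t')\|$. For small $\nu$, we have $(\|d(t)\|+\|d(t')\|)e\le\sqrt{\nu e}$. Applying (A2) with $G'(d(t))=\Pi^Tt$ and $G'(d(t'))=\Pi^Tt'$ gives
$$\|d(t)-d(t')-K^{-1}\Pi^T(t-t')\|\le C(\sqrt{\nu e}+\nu).$$
In particular, $e\le C(\|t-t'\|+\nu)$. Applying (A2) to $H$ as well, we obtain
$$\|\Psi(t)-\Psi(t')-\Xi(t-t')\|\le C\big(\sqrt{\nu\|t-t'\|}+\nu\big),\qquad \Xi=I-\Gamma_0\Pi K^{-1}\Pi^T.\tag{A.3}$$
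Here $\det\Xi=\det(K-\Gamma)/\det K$ and $\Xi^{-1}=I+\Gamma_0\Pi(K-\Gamma)^{-1}\Pi^T$. Both $\Xi$ and $\Xi^{-1}$ have norm at most $C$.

*Step 4: comparison with ellipsoids.* Let $g_0$ be the center of $B$. Starting from $t_0=0$, iterate
$$t_{j+1}=t_j-\Xi^{-1}\{\Psi(t_j)-g_0\}.$$
The residuals $e_j=\|\Psi(t_j)-g_0\|$ satisfy $e_0\le C\sqrt\nu$. By (A.3), $e_{j+1}\le C(\sqrt{\nu e_j}+\nu)$. They therefore halve until they fall below a constant multiple of $\nu$, and the iterates keep norm at most $C\sqrt\nu$. We obtain $t_*$ with $\|\Psi(t_*)-g_0\|\le C\nu$.

Choose $C_1$ so that $\mathcal U$ contains these iterates and the ellipsoid $\{t:\|\Xi(t-t_*)\|\le\sqrt\nu\}$. For $t\in\mathcal U$ and $x=\|\Xi(t-t_*)\|$, (A.3) gives
$$\big|\,\|\Psi(t)-g_0\|-x\,\big|\le C(\sqrt{\nu x}+\nu).$$
So the last set in (A.2) contains the ellipsoid $x\le w(1-C\sqrt{\nu/w})$ and is contained in the ellipsoid $x\le w(1+C\sqrt{\nu/w})$. Their volumes are $(1\mp C\sqrt{\nu/w})^m\operatorname{vol}(B)/|\det\Xi|$. This proves (ii). $\square$

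## Appendix B Proofs of Theorems 1 and 2

Conditions (C1) and (C2) give $S(\beta^*)=0$, $J(\beta^*)\succeq m_0m_1I$, and
$$\|J(\beta)\|\le C,\qquad\|J(\beta)-J(\beta')\|\le C\|\beta-\beta'\|.\tag{B.1}$$
Since $J(\beta)\succeq0$ everywhere, integration along the segment from $\beta^*$ gives
$$\langle S(\beta),\beta-\beta^*\rangle\ge c\|\beta-\beta^*\|^2\quad\text{when }\|\beta-\beta^*\|\le3.\tag{B.2}$$

**Proof of Theorem 1.** We use a net argument of the kind familiar from He and Shao (2000). Let $\mathbb X_T$ be the design matrix restricted to $T$. Bernstein's inequality and a net give $\|\mathbb X_T\|^2\le Cn(1+\nu_k)$ with the required probability. Since $\|S_n(\beta)_T\|\le\|\mathbb X_T\|/\sqrt n$, both claims follow when $\nu_k>1$.

Now let $\nu_k\le1$. Take a $1/n$-net of the admissible vectors $\beta$, with at most $(7n)^k$ points, and a $1/2$-net of the unit sphere of $\mathbb R^T$, with at most $5^k$ points. For net points $\beta,\beta'$ and $u$, put
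$$\begin{aligned}
V_1&=u^TX\{I(Y\le X^T\beta)-\tau\},\\
V_2&=u^TX\{I(Y\le X^T\beta)-I(Y\le X^T\beta')\},\\
V_3&=|u^TX|\,I(|Y-X^T\beta|\le\|X_T\|/n).
\end{aligned}$$
Condition on $X$, and use $f\le M_0$, the Cauchy–Schwarz inequality and (C2). For every integer $q\ge1$,
$$E|V_1|^q\le q!C^q,\qquad E|V_2|^q\le q!C^q\|\beta-\beta'\|,\qquad EV_3^q\le q!C^q\sqrt k/n.$$
Apply Bernstein's inequality and a union bound over the $e^{O(k\ell)}$ choices. With the required probability, the centered averages of $V_1$ and $V_2$ obey the bounds in (5) and (6), and every average of $V_3$ is at most $C\nu_k$.

For a general $\beta$, let $\beta^0$ be the nearest net point. Every subgradient at $\beta$ satisfies
$$|\iota_i-I(Y_i\le X_i^T\beta^0)|\le I(|Y_i-X_i^T\beta^0|\le\|X_{iT}\|/n).$$
Also $\|S(\beta)-S(\beta^0)\|\le C/n$. Passing to the net therefore costs at most $C\nu_k$. $\square$

The next lemma bounds the support through the stationarity equations, as in Belloni and Chernozhukov (2011) and Zhang and Zhang (2012). Write $\beta^\circ=\beta^*_{T_0}$.

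**Lemma B.1.** *There is a constant $c_2>0$ with the following property. Let $\Delta=\beta-\beta^\circ$ satisfy $\|\Delta\|\le2$, and let $T=T_0\cup\operatorname{supp}(\beta)$. Suppose that*
$$\widehat S+\xi+\mu\Delta=0,\qquad\|\{\widehat S-S(\beta)\}_T\|\le c_2\lambda\sqrt{|T|+s}$$
*for some vector $\widehat S$, some $\xi\in\partial P_\lambda(\beta)$ and some $\mu\ge0$. Then $|T|\le Cs$ and $\|\beta-\beta^*\|\le C\lambda\sqrt s$.*

**Proof.** Put $x=\|\beta-\beta^*\|$, so that $\|\Delta\|\le x+\lambda\sqrt s$. For $j\in T\setminus T_0$ we have $\Delta_j=\beta_j\neq0$ and $\xi_j\Delta_j\ge0$. Hence $|\widehat S_j|\ge p_\lambda'(|\beta_j|)\ge\lambda-|\Delta_j|$. It follows that
$$\lambda\sqrt{|T\setminus T_0|}\le\|\widehat S_T\|+\|\Delta\|\le C(x+\lambda\sqrt s)+c_2\lambda\sqrt{|T|+s}.$$
For $c_2\le1/2$, this gives
$$\lambda\sqrt{|T|+s}\le C(x+\lambda\sqrt s).\tag{B.3}$$
Next, $\langle\widehat S,\Delta\rangle\le-\langle\xi_{T_0},\Delta_{T_0}\rangle\le\lambda\sqrt s\|\Delta\|$. If $x\ge\lambda\sqrt s$, then (B.1)–(B.3) yield
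$$cx^2\le\langle S(\beta),\Delta\rangle+Cx\lambda\sqrt s\le Cx\lambda\sqrt s+Cc_2x^2.$$
For small $c_2$ we obtain $x\le C\lambda\sqrt s$. Then (B.3) bounds $|T|$. $\square$

**Proof of Theorem 2.** Apply Theorem 1 with $b=3$ and $k=|T|$ to all sets $T$. The total failure probability is at most $\sum_{k\ge1}p^ke^{-3k\ell}\le e^{-\ell}$.

(i) For large $k_0$, (5) verifies the second hypothesis of Lemma B.1 with $\widehat S=S_n(\beta)$. The lemma applies with $\mu=0$ to every stationary point in $\mathbb F$. It also applies, with a Lagrange multiplier $\mu$, to every minimizer of $L_n$ over the ball $\|\beta-\beta^\circ\|\le2$, which contains $\mathbb F$. These minimizers are thus interior to $\mathbb F$. They are therefore the global solutions, and they are stationary.

(ii) Put $d=\widehat\beta-\widetilde\beta$. The function $P_\lambda+\gamma\|\cdot\|^2/2$ is convex. So the subgradients in the two stationarity equations satisfy
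$$\langle S_n(\widehat\beta)-S_n(\widetilde\beta),d\rangle\le\gamma\|d\|^2.$$
By (i), (B.1) and (C4), $\langle S(\widehat\beta)-S(\widetilde\beta),d\rangle\ge(\gamma+\kappa)\|d\|^2$. Applying (6) to the union of the two supports gives $\kappa\|d\|\le C(\sqrt{\nu\|d\|}+\nu)$. Hence $\|d\|\le C\nu$.

Finally, $\widehat\beta$ minimizes the convex function $L_n+\gamma\|\cdot-\widehat\beta\|^2/2$. Thus $L_n(\widehat\beta)-L_n(\widetilde\beta)\le\gamma\|d\|^2/2$. The reverse bound follows by symmetry. $\square$

## Appendix C Proofs of Theorems 3 and 4

Lemma B.1 with $\widehat S=S(\bar\beta)$ gives $|A\cup T_0|\le Cs$ and $\|\bar\beta-\beta^*\|\le Cc_0$. In particular, $K\succeq cI$. We apply Appendix A on $\mathbb R^A$ with
$$G(d)=Q_n(\bar\beta+d)-S(\bar\beta)^Td,\qquad H(v)=\gamma\|v\|^2/2.$$
By Lemma A.1, every local minimizer of $F_g$ is $M$-strict.

The objective for the shifted responses is $L_n^\theta(\beta)=Q_n(\beta-\theta)+P_\lambda(\beta)$. On $\mathcal C$ the penalty is quadratic, with gradient $-S(\bar\beta)_A$ at $\bar\beta$ and Hessian $-\Gamma$. Therefore
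$$L_n^\theta(\bar\beta+\theta+d)=F_{\gamma\theta}(d)+\text{const}\qquad\text{when }\bar\beta+\theta+d\in\mathcal C.\tag{C.1}$$

We use two events. Let $\mathcal E_0$ be the event of Theorem 1 for $T=A\cup T_0$ and $k=Cs$, with a large constant $b$ fixed below. By (B.1), assumptions (A1)–(A3) hold on $\mathcal E_0$ with $r_1=1$ and a constant $c_1$.

Next put $Z=S_n(\bar\beta)-S(\bar\beta)$, using $\iota_i=I(Y_i\le X_i^T\bar\beta)$, and put $d^\circ=-(K-\Gamma)^{-1}Z_A$. Let $\mathcal E_1$ be the event used for Theorem 2, intersected with
$$\|d^\circ\|_\infty+\|Z+J(\bar\beta)d^\circ\|_\infty\le C\sqrt{\ell/n}.\tag{C.2}$$
Each coordinate in (C.2) equals $u^TZ$ for a deterministic $u$ with $\|u\|\le C$. It is thus an average of independent centered sub-Gaussian variables. Hence $P(\mathcal E_1)\ge1-Ce^{-\ell}$.

**Lemma C.1.** *(i) On $\mathcal E_0$, $N^\theta\le\mathcal N(\gamma\theta)$ whenever $\|\theta\|\le\sqrt\nu$.*

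*(ii) On $\mathcal E_0\cap\mathcal E_1$, let $\|\theta\|\le\nu^{3/4}$, and let $d$ be stationary for $F_{\gamma\theta}$ with $\|d\|\le r$. Then, for all subgradients,*
$$\|d-d^\circ\|\le C\nu^{3/4},\qquad\|\theta+d\|_\infty\le\delta/2,\qquad\max_{j\notin A}|S_{nj}(\bar\beta+d)|\le\lambda-\delta/2.\tag{C.3}$$
*If $d$ is a local minimizer of $F_{\gamma\theta}$, then $\bar\beta+\theta+d$ is a local minimizer of $L_n^\theta$ on $\mathbb R^p$. Consequently $N^\theta=\mathcal N(\gamma\theta)$.*

**Proof.** (i) Let $\beta\in\mathcal C\cap\mathbb F$ be a local minimizer of $L_n^\theta$. By (5) and (B.1), $S_n(\beta-\theta)$ differs from $S(\beta)$ on $A\cup T_0$ by at most $C\sqrt\nu$. Lemma B.1 gives $\|\beta-\bar\beta-\theta\|\le Cc_0\le r$. Now use (C.1).

(ii) By Lemma A.2(i), $\|d\|\le C\sqrt\nu$. Then (A2) gives $\|Z_A+(K-\Gamma)d\|\le C\nu^{3/4}$, which is the first bound in (C.3). The second bound follows from (C.2). For $j\notin A$, apply (6) with $T=A\cup\{j\}$ to obtain
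$$|S_{nj}(\bar\beta+d)-S_j(\bar\beta)|\le|\{Z+J(\bar\beta)d^\circ\}_j|+C\nu^{3/4}\le\delta/2.$$
This proves (C.3). In particular, $\beta=\bar\beta+\theta+d$ lies in $\mathcal C\cap\mathbb F$.

The subdifferentials of $Q_n$ near $\bar\beta+d$ are subsets of its subdifferential at that point. Also $p_\lambda(t)\ge(\lambda-\delta/2)t$ for small $t$. So (C.3) implies $L_n^\theta(\beta')\ge L_n^\theta(\beta'_A)$ for all $\beta'$ near $\beta$. Local minimality on $\mathbb R^A$ therefore implies local minimality on $\mathbb R^p$. $\square$

**Proof of Theorem 3.** Part (i) follows from Lemmas A.2(ii) and C.1(ii).

For part (ii), take $w=\min\{(m/n)^{2/3},\nu^{3/4}\}$. Then
$$\sqrt{\nu/w}=\omega_n,\qquad n\sqrt\nu\,w\le m\omega_n,\qquad k_1\nu\le w\le\sqrt\nu/2.$$
Write $\mathbb Y$ for the response vector, and put
$$\Lambda_\theta(\mathbb Y)=\prod_{i=1}^n\frac{f(\epsilon_i+X_{iM}^T\theta\mid X_i)}{f(\epsilon_i\mid X_i)}.$$
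For any nonnegative function $h$ of the data, a change of variables gives
$$Eh(\mathbb Y)=E\{h(\mathbb Y+\mathbb X_M\theta)\Lambda_\theta(\mathbb Y)\}.\tag{C.4}$$

*Step 1: the likelihood ratio.* Let $\zeta_i$ be the derivative of $\log f(\cdot\mid X_i)$ at $\epsilon_i$. By (C3), for all real $u$,
$$1=E\Big\{\frac{f(\epsilon_i+u\mid X_i)}{f(\epsilon_i\mid X_i)}\Bigm|X_i\Big\}\ge e^{-M_0u^2/2}E(e^{u\zeta_i}\mid X_i).$$
So $\zeta_i$ is conditionally centered and sub-Gaussian. A net argument shows that $\|\mathbb X_M\|^2\le Cn$ and $\|\sum_iX_{iM}\zeta_i\|\le Cn\sqrt\nu$, except with probability $e^{-bs\ell}$. We add these two bounds to $\mathcal E_0$. On that event, Taylor's formula gives
$$|\log\Lambda_\theta|\le C(n\sqrt\nu\,w+nw^2)\le Cm\omega_n\qquad(\|\theta\|\le2w).\tag{C.5}$$

*Step 2: the lower bound.* Take $h=N$ in (C.4), and average over $\|\theta\|\le w$. By part (i) and (C.5),
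$$EN\ge P(\mathcal E_0\cap\mathcal E_1)\,De^{-Cm\omega_n}\ge(1-C/n)De^{-Cm\omega_n}.$$

*Step 3: the upper bound.* Take $h=N\,I(\mathcal E_0)$ in (C.4), and average in the same way. For fixed data, the integrand vanishes for every $\theta$ unless $\mathbb Y'=\mathbb Y+\mathbb X_M\theta_0$ belongs to $\mathcal E_0$ for some $\|\theta_0\|\le w$. In that case (C.5) gives
$$\Lambda_\theta(\mathbb Y)=\Lambda_{\theta-\theta_0}(\mathbb Y')/\Lambda_{-\theta_0}(\mathbb Y')\le e^{Cm\omega_n}.$$
Apply Lemmas C.1(i) and A.2(ii) to the data $\mathbb Y'$, using the ball with center $-\gamma\theta_0$ and radius $\gamma w$. The average of the integrand is then at most $De^{Cm\omega_n}$. Hence
$$E\{N\,I(\mathcal E_0)\}\le De^{Cm\omega_n}.$$

It remains to treat $\mathcal E_0^c$. The hyperplanes $X_{iA}^T\beta_A=Y_i$ divide $\mathbb R^A$ into at most $(2n+1)^{|A|}$ relatively open faces, and $Q_n$ is affine on each. If a face contains a local minimizer in $\mathcal C$, strict concavity of the penalty in $\beta_M$ forces $\beta_M$ to be constant on that face. Thus $N\le(2n+1)^{Cs}$ always. Since $D=1/|\det\Xi|\ge C^{-m}$, a sufficiently large constant $b$ gives $E\{N\,I(\mathcal E_0^c)\}\le D/n$.

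The terms of order $1/n$ are absorbed because $\omega_n\ge n^{-1/8}$. This proves (7). $\square$

**Proof of Corollary 1.** The proof of Theorem 2, with $S$ in place of $S_n$, gives existence and uniqueness of $\bar\beta$. It also gives $K-\Gamma\succeq\kappa I$. We work on $\mathcal E_0\cap\mathcal E_1$. The relevant conclusions of Lemma C.1(ii), with $\theta=0$, also hold for $m=0$.

(i) The calculation in (A.1), with $K-\Gamma$ in place of $K$, shows that a minimizer $d$ of $F_0$ over $\|d\|\le r$ is interior. By Lemma C.1, $\beta=\bar\beta+d$ is a local minimizer of $L_n$ satisfying (C.3).

Any other stationary point $\beta'\in\mathbb F$ is $Cs$-sparse and within $C\nu$ of $\beta$. By (6) and (B.1), $|S_{nj}(\beta')|\le\lambda-\delta/2+C\nu$ for $j\notin A$. If $\beta_j'\ne0$ for such a $j$, stationarity would require $|S_{nj}(\beta')|\ge\lambda-C\nu$, which is impossible. So $\beta'$ is supported on $A$. Since $\|\beta'-\bar\beta\|_\infty<\delta$, it lies in $\mathcal C$.

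(ii) Here $\bar\beta=\beta^*$ is regular and the penalty is constant on $\mathcal C$. By (i), every stationary point in $\mathbb F$ is an oracle estimator. Conversely, the oracle estimators form a convex set containing $\beta$. By Lemma A.2(i) and convexity, this set lies within $C\sqrt\nu$ of $\beta^*$. By Lemma C.1(ii), all its points are local minimizers of $L_n$. $\square$

**Proof of Theorem 4.** Put $k=|A|$. Here $c\le D\le C$ and $\omega_n\to0$, so $EN-D\to0$. Also $\nu^{3/4}=o(n^{-1/2})$.

*Step 1: localization.* Fix $\eta>0$. By Chebyshev's inequality, $\|d^\circ\|\le C_\eta n^{-1/2}$ with probability at least $1-\eta$. Let $\mathbb B$ be the ball $\|d\|\le2C_\eta n^{-1/2}$. Let $\mathcal G$ be the event that all stationary points of $F_0$ with $\|d\|\le r/2$ lie in $\mathbb B$. By (C.3), $P(\mathcal G)\ge1-\eta-o(1)$.

Let $N'$ be $I(\mathcal G)$ times the number of values of $d_M$ among the local minimizers of $F_0$ in $\mathbb B$. On $\mathcal E_0\cap\mathcal E_1$ we have $N'=N\,I(\mathcal G)$. Repeat Step 2 of the proof of Theorem 3 with $h=N'$, adding the restriction $\|d^\circ\|\le C_\eta n^{-1/2}$. This gives
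$$EN'\ge\{1-\eta-o(1)\}D.\tag{C.6}$$
For each value $v$ counted in $N'$, the minimizers of $G_{\gamma v}$ form a convex set of local minimizers of $F_0$. On $\mathcal G$ this set lies in $\mathbb B$. It therefore contains a vertex of the arrangement of hyperplanes $X_i^T(\bar\beta+d)=Y_i$. Constants below may depend on $\eta$.

*Step 2: pairs of cubes.* Cover $\mathbb B$ by $O(n^{k/2})$ grid cubes of side $1/n$. Take two of them, possibly equal, with centers $d,d'$, and put $z=n\|d-d'\|$. Let $W=1+\sum_i\|X_{iA}\|$, where the sum runs over the hyperplanes that meet either cube. Each cube contains at most $W^k$ vertices. Given $X_i$, hyperplane $i$ meets a cube with probability at most $C\|X_{iA}\|/n$. Hence $Ee^W\le C$.

Put
$$U(d)=\sum_{i=1}^nX_{iA}\{I(Y_i\le X_i^T(\bar\beta+d))-\tau\}-nS(\bar\beta)_A-n\Gamma d.$$
Let $\mathcal A$ be the event that both cubes contain stationary points of $F_0$. On $\mathcal A$,
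$$\|U(d)-U(d')\|\le CW,\qquad\|U(d)\|\le CW.\tag{C.7}$$
The mean of $U(d)-U(d')$ has norm at least $\kappa z/2$, by (B.1) and regularity. Bernstein's inequality, with the moment bound for $V_2$ in Appendix B, gives $P(\|U(d)-U(d')\|\le\kappa z/4)\le Ce^{-cz}$. Since $W$ has exponential tails, the first event in (C.7) has probability at most $Ce^{-cz}$.

Call an observation *near* if its hyperplane meets $2\mathbb B$. This has probability $O(n^{-1/2})$. Condition on the indices and values of the near observations, which determine $W$ and $U(d)-U(d')$. Except with probability $e^{-cn}$, at least $n/2$ observations remain. They contribute independent, identically distributed vectors to $U(d)$.

Before conditioning, these vectors have second moment matrix at least $m_1\min(\tau,1-\tau)^2I$ and mean of norm at most $Cc_0$. After conditioning on an event of probability $1-o(1)$, their covariance is at least $cI$ and their third moments are bounded. Their characteristic function is thus at most $e^{-c\|u\|^2}$ in modulus on a fixed ball $\|u\|\le u_0$.

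The inequality of Esseen (1968) says that a random vector in $\mathbb R^k$ with characteristic function $\chi$ falls in a given ball of radius $x\ge1$ with probability at most $Cx^k\int_{\|u\|\le u_0}|\chi(u)|\,du$. So the second event in (C.7) has conditional probability at most $CW^kn^{-k/2}$. By the Cauchy–Schwarz inequality,
$$E\{W^{2k}I(\mathcal A)\}\le Cn^{-k/2}e^{-cz}+Ce^{-cn}.\tag{C.8}$$

*Step 3: consequences.* Summing (C.8) over the pairs with $z\ge z_0$ gives at most $Ce^{-cz_0}+o(1)$. Since $\eta$ is arbitrary, the diameter is $O_p(1/n)$.

Summing over all pairs gives $EN'^2\le C$. Now
$$P(N'\ge1)\ge\frac{(EN')^2}{EN'^2},\qquad P(N'\ge2)\ge\frac{(EN'-1)_+^2}{EN'^2}.$$
With (C.6), the first inequality proves (i). If $K-\Gamma$ is positive definite, then $D\ge1+c$, and a small $\eta$ gives $P(N'\ge2)\ge c$.

Suppose two distinct stationary vertices in $\mathbb B$ are within $x/n$ of each other, where $x\le1$. Then at least $k+1$ hyperplanes meet one of $O(n^{k/2}x^{-k})$ cubes of side $3x/n$ that contains both vertices. For a fixed cube, a union bound over sets of $k+1$ observations gives
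$$E\{e^WI(\text{at least }k+1\text{ hyperplanes meet the cube})\}\le Cx^{k+1}.$$
Combining this with Esseen's inequality as above, the total probability is at most $Cx+o(1)$. A small constant $x$ gives the separation in (ii).

Finally, the value of $F_g$ at a local minimizer with $d_M=v$ is $\min\{G(d):d_M=v\}-H(v)-g^Tv$. Here $v$ ranges over a finite set that does not depend on $g$. Two different values of $v$ can therefore tie only for $g$ in a null set. Averaging (C.4) over $\theta$ shows that a tie at $g=0$ has probability zero. $\square$

## Appendix D Proof of Theorem 5

In this appendix, constants may depend on $p$ and on the distribution of $(X,Y)$. Put $\nu=\log n/n$, and fix a small ball about $\beta^*$ on which some slope stays away from zero.

*Step 1: a convex difference.* For $y\ge0$, we have $\rho_\tau(y-t_+)=\tau y-\tau t_++(t-y)_+$. Hence $L_n^c=G_n-H_n+\text{const}$, where
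$$G_n(\beta)=\frac1n\sum_{i=1}^n\{1-\tau I(Y_i=0)\}(X_i^T\beta-Y_i)_+,\qquad H_n(\beta)=\frac\tau n\sum_{i=1}^nI(Y_i>0)(X_i^T\beta)_+.$$
The uncensored part of $G_n$ has expected gradient $E\{XI(0<Y\le X^T\beta)\}$. Its Jacobian is
$$E\{f(X^T(\beta-\beta^*)\mid X)I(X^T\beta>0)XX^T\}=J_c+O(\|\beta-\beta^*\|).$$
The map $\beta\mapsto E\{XI(X^T\beta>0)\}$ has Jacobian $V+O(\|\beta-\beta^*\|)$. To see this, integrate first over a covariate with nonzero slope and use the Lipschitz density.

Moreover, $P(Y=0\mid X)=\tau+O(|X^T\beta^*|)$. The event that $X^T\beta$ and $X^T\beta'$ differ in sign has probability $O(\|\beta-\beta'\|)$. On that event, $|X^T\beta^*|\le C(\|\beta-\beta^*\|+\|\beta'-\beta^*\|)$. So the expected gradients of $H_n$ and of the censored part of $G_n$ each have increments
$$\tau(1-\tau)V(\beta-\beta')+O\{(\|\beta-\beta^*\|+\|\beta'-\beta^*\|)\|\beta-\beta'\|\}.$$

At $\beta^*$, the expected gradients of $G_n$ and $H_n$ agree. Center both functions at $\beta^*$ and subtract this common linear term to obtain $G$ and $H$. Each hyperplane $X_i^T\beta=Y_i$ or $X_i^T\beta=0$ passes within distance $x$ of a given point of the ball with probability $O(x)$. Since $X$ is bounded, the proof of Theorem 1 applies to both subdifferentials. Thus (A1) and (A2) hold with probability at least $1-n^{-p-1}$, with $m=k=p$ and
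$$K=J_c+\tau(1-\tau)V,\qquad\Gamma=\tau(1-\tau)V.$$
The matrix $J_c$ is positive definite because the covariates have a density.

*Step 2: the tiles.* Almost surely, each nonzero vertex $v$ of $G_n$ lies on exactly $p$ of the hyperplanes $X_i^T\beta=Y_i$, and $H_n$ is differentiable at $v$. Indeed, given the $p$ observations that define $v$, any other observation has probability zero of satisfying $X_j^Tv=Y_j$ or $X_j^Tv=0$. A defining observation with $Y_i>0$ has $X_i^Tv>0$. This verifies (A3), and Lemma A.2(i) gives the distance bound in the theorem.

By Lemma A.1, the strict local minimizers of $L_n^c(\beta)-g^T\beta$ in the ball are the vertices $v$ for which $g$ belongs to
$$\mathcal P_v=\operatorname{int}\partial G_n(v)-\nabla H_n(v).$$
This set is an open parallelepiped with edges $\{1-\tau I(Y_i=0)\}X_i/n$. Its diameter is at most $C/n$. Since $v\ne0$, some defining observation is uncensored, so one edge has first coordinate exactly $1/n$.

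The intercept makes the first coordinate of the score discrete. To handle this, let $\mathbb L=n^{-1}\mathbb Z\times\mathbb R^{p-1}$, and let $\mu$ be $1/n$ times the product of counting and Lebesgue measure on $\mathbb L$. For every translate $\mathcal P$ of $\mathcal P_v$,
$$\mu(\mathcal P\cap\mathbb L)=\operatorname{vol}(\mathcal P_v).\tag{D.1}$$
Indeed, the first coordinate of a uniform point of $\mathcal P$ is the sum of a uniform variable on $(0,1/n)$ and an independent continuous variable. The values of its density on $n^{-1}\mathbb Z$ therefore sum to $n$.

*Step 3: averaging.* Let $N_0(g)=\sum_vI(g\in\mathcal P_v)$, where the sum runs over the vertices within $C\sqrt\nu$ of $\beta^*$, with $C$ from Lemma A.2(i). All the counts are at most $n^p$. Hence $EN^c=EN_0(0)+o(1)$.

Take $w=n^{-2/3}$. By (D.1) and the diameter bound, the $\mu$-integral of $N_0$ over $\|g\|\le w$ lies between its Lebesgue integrals over $\|g\|\le w\mp C/n$. By Lemma A.2(ii), the $\mu$-average of $EN_0(g)$ over $\|g\|\le w$ tends to $\det K/\det J_c$.

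*Step 4: removing the average.* It remains to show that $EN_0(g)-EN_0(0)\to0$ uniformly over $g\in\mathbb L$ with $\|g\|\le w$. Choose $b>0$ with $P(X^T\beta^*>2b)>0$ and $M_0b<\min(\tau,1-\tau)$. Call an observation *far* if $X_i^T\beta^*>2b$ and $|\epsilon_i|>b$. Except with probability $e^{-cn}$, there are at least $cn$ far observations. Near $\beta^*$, each contributes to $L_n^c$ an affine function with gradient $\psi_i/n$, where
$$\psi_i=X_i\{I(\epsilon_i<0)-\tau\}.$$

Condition on the set of far indices and on the other observations. The $\psi_i$ are then independent and identically distributed. They have a bounded density on $(\mathbb Z-\tau)\times\mathbb R^{p-1}$, which charges both values of the first coordinate. Their characteristic function on $[-\pi,\pi]\times\mathbb R^{p-1}$ is square integrable. Its modulus is at most $e^{-c\|u\|^2}$ near zero and is bounded away from one elsewhere. By Fourier inversion, the density $\phi$ of $n^{-1}\sum_{\rm far}\psi_i$, with respect to the appropriate translate of $\mu$, satisfies
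$$\sup_x|\phi(x+g)-\phi(x)|\le C\big(n^{(p+1)/2}\|g\|+n^pe^{-cn}\big),\qquad g\in\mathbb L.$$

The far observations only translate the parallelepipeds $\mathcal P_v$, all by this same vector. By (D.1), the conditional means of $N_0(g)$ and $N_0(0)$ differ by at most the last bound times $\sum_v\operatorname{vol}(\mathcal P_v)$.

Each hyperplane meets the ball of radius $C\sqrt\nu$ with probability $O(\sqrt\nu)$, and each parallelepiped has volume $O(n^{-p})$. Hence $E\sum_v\operatorname{vol}(\mathcal P_v)\le C\nu^{p/2}$. We conclude that
$$|EN_0(g)-EN_0(0)|\le C(\log n)^{p/2}n^{-1/6}+o(1)\to0.\qquad\square$$
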